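# A short proof, and the exact range of validity, of the rates for smooth hyperbolic wavelet deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the $\mathscr L^p$-risk bounds stated by Wishart (2019) for two hyperbolic wavelet deconvolution estimators in periodic Gaussian white noise. The kernel has Fourier decay of product type and the target lies in a Besov space of mixed smoothness. A short argument gives the exact rate exponent of each estimator, with $1\le p\le2$ for regular-smooth kernels and $1\le p<\infty$ for super-smooth kernels. The dense and sparse phases are handled by one computation. The published theorem turns out to be false for some parameters that it admits. Its bounds are proved here, with their logarithmic factors, for every parameter choice at which they are true, and are disproved for all others.

## 1. Introduction

The problem is to recover a real function $f$ on the torus $\mathbb T^m=[0,1]^m$ from

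$$dY(\boldsymbol x)=g*f(\boldsymbol x)\,d\boldsymbol x+\varepsilon\,dB(\boldsymbol x),\qquad 0<\varepsilon<e^{-1},\tag{1}$$

where the kernel $g$ is known and $B$ is a Brownian sheet. Wishart [13, Theorem 1] states risk bounds for a hard-threshold estimator when $g$ is regular-smooth and for a projection estimator when $g$ is super-smooth.

The regular-smooth argument in [13] follows the maxiset method of [11]. It uses the Littlewood–Paley inequality, weighted weak $\ell^q$ spaces, a four-way split of the thresholding error, and separate chains of Besov embeddings for the dense and sparse phases. The proof given here needs none of these. The risk is bounded by a sum of scalar risks, each resolution level is estimated by Hölder's inequality, and a geometric series is summed.

The theorem of [13] cannot be proved for all the parameters in its statement, because each of its three rates has counterexamples. What is proved instead is a sharp result that implies the published bounds whenever they hold. For smoothness $\boldsymbol s\ge1/\pi$, where $\pi$ is the Besov integrability index, and a large enough threshold constant, the rates are

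$$\varepsilon^{\min_\ell\rho_\ell}\ \text{ up to logarithms }(1\le p\le2),\qquad\text{and}\qquad(\log\varepsilon^{-1})^{-\min_\ell\alpha_\ell}\quad(1\le p<\infty).$$

Here $\rho_\ell$ and $\alpha_\ell$ are the univariate exponents in direction $\ell$. The exponents of [13] are built from harmonic means and can exceed these minima.

The closest earlier work is that of Benhaddou, Pensky and Picard [3], on the $\mathscr L^2$-risk with convolution in one direction. They observed that the worst direction determines the rate under mixed smoothness, and they anticipated an extension to convolution in several directions. Their model is studied under $\mathscr L^p$-risk in [1] and [2]; the proofs in [2] invoke the unconditionality and Temlyakov properties. A worst-direction rate also arises in signal detection [9]. The univariate Meyer wavelet method is that of [10].

The ingredients used below are classical. Lemma 3 is an $\ell^p$ form of the oracle inequality of Donoho and Johnstone [8], and deducing rates from $\ell^q$ bounds on the coefficients goes back at least to [7]. Lemma 1 is a standard localisation and interpolation argument. Versions of Lemma 2 appear in [2, 3, 13]. The summation device is known in number theory as Rankin's trick. All three lemmas are proved here, using only basic properties of the Meyer basis and the Riesz–Thorin theorem.

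### 1.1. Outline of the article

Sections 2 and 3 fix the setting and the estimators. Section 4 states the results and compares them with [13]. Section 5 concludes, and Section 6 gives the proofs, ending with the auxiliary lemmas.

## 2. Preliminaries

### 2.1. Notation

Inequalities between vectors are componentwise, $|\boldsymbol j|=\sum_\ell j_\ell$ and $x_+=\max(x,0)$. Put

$$L=\log\varepsilon^{-1}>1,\qquad t=\varepsilon\sqrt L\in(\varepsilon,1).$$

For a finite vector $z$ and $q>0$, let $N_q(z)$ be the **average** of the numbers $|z_k|^q$. The letter $Z$ denotes a standard normal variable. Positive constants $c,C$ may depend on the fixed parameters, but not on $\varepsilon$ or on the resolution level.

### 2.2. Convolution types

The kernel is real, and its Fourier coefficients satisfy

$$|g_{\boldsymbol\omega}|\asymp\prod_{\ell=1}^m(1+\omega_\ell^2)^{-\nu_\ell/2}\exp\{-\theta_\ell|\omega_\ell|^{\beta_\ell}\},\qquad\boldsymbol\omega\in\mathbb Z^m,\tag{2}$$

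with $\boldsymbol\nu\ge0$ and $\boldsymbol\beta>0$. It is *regular-smooth* if $\boldsymbol\theta=\boldsymbol0$ and *super-smooth* if $\boldsymbol\theta>\boldsymbol0$. Write $\boldsymbol a=\boldsymbol\nu+1/2$.

### 2.3. Anisotropic multivariate wavelet bases

Let $\psi^{(0)}$ and $\psi^{(1)}$ be the real Meyer scaling function and wavelet, both of which are $O((1+|x|)^{-2})$. Their periodisations are

$$\psi^{(i)}_{j,k}(x)=2^{j/2}\sum_{n\in\mathbb Z}\psi^{(i)}(2^j(x+n)-k),\qquad j\ge0,\quad0\le k<2^j.$$

The following facts are standard [6, 10].

- The spectrum of $\psi^{(0)}_{j,k}$ lies in $|\omega|\le2^{j+1}/3$, and that of $\psi^{(1)}_{j,k}$ lies in $2^j/3\le|\omega|\le2^{j+2}/3$.
- The constant $\psi^{(0)}_{0,0}=1$ and the $\psi^{(1)}_{j,k}$ form an orthonormal basis of $\mathscr L^2(\mathbb T)$.
- For fixed $J$, the $\psi^{(0)}_{J,k}$ form an orthonormal basis of the span of $1$ and the $\psi^{(1)}_{j,k}$ with $j<J$.

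For $v=(\boldsymbol i,\boldsymbol j)\in\{0,1\}^m\times\mathbb Z_+^m$, define $\psi_{v,\boldsymbol k}(\boldsymbol x)=\prod_\ell\psi^{(i_\ell)}_{j_\ell,k_\ell}(x_\ell)$, where $\boldsymbol k$ takes $2^{|\boldsymbol j|}$ values. Call $v$ a *level* if $j_\ell=0$ whenever $i_\ell=0$. The functions belonging to the levels form the hyperbolic basis, and at most $2^m$ levels share a given $\boldsymbol j$. Sums over $v$ run over levels.

It is convenient to rescale:

$$h_{v,\boldsymbol k}=2^{-|\boldsymbol j|/2}\psi_{v,\boldsymbol k},\qquad u_{v,\boldsymbol k}=u_{v,\boldsymbol k}(f)=2^{|\boldsymbol j|/2}\langle f,\psi_{v,\boldsymbol k}\rangle,\qquad u_v=(u_{v,\boldsymbol k})_{\boldsymbol k}.$$

The wavelet series of $f$ is then $\sum_{v,\boldsymbol k}u_{v,\boldsymbol k}h_{v,\boldsymbol k}$. Since $\sum_{n}|\psi^{(i)}(x-n)|$ is bounded and $\psi^{(i)}$ is integrable, there is a constant $A$ such that, for every pair $v$,

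$$\sum_{\boldsymbol k}|h_{v,\boldsymbol k}(\boldsymbol x)|\le A,\qquad\|h_{v,\boldsymbol k}\|_1\le A2^{-|\boldsymbol j|}.\tag{3}$$

### 2.4. Besov spaces

**Definition 1.** *Let $1\le\pi<\infty$ and $0<r\le\infty$. An integrable function $f$ belongs to $\mathcal B^{\boldsymbol s}_{\pi,r}$ if the numbers*

$$M_v=2^{\langle\boldsymbol j,\boldsymbol s\rangle}N_\pi(u_v)^{1/\pi}$$

*satisfy $\|f\|_{\mathcal B^{\boldsymbol s}_{\pi,r}}:=\|(M_v)_v\|_{\ell^r}<\infty$.*

This is Definition 1 of [13] in the rescaled coefficients, and it is the space over which the theorem of [13] is stated. It is a space of mixed smoothness [3, Section 3.1]. It differs from the classical anisotropic space with which [13] identifies it; see Remark 4.

## 3. Estimation

Let $y_{\boldsymbol\omega}$ and $\Psi^{v,\boldsymbol k}_{\boldsymbol\omega}$ be the Fourier coefficients of $dY$ and $\psi_{v,\boldsymbol k}$. Set

$$\widehat u_{v,\boldsymbol k}=2^{|\boldsymbol j|/2}\sum_{\boldsymbol\omega}\frac{y_{\boldsymbol\omega}\overline{\Psi^{v,\boldsymbol k}_{\boldsymbol\omega}}}{g_{\boldsymbol\omega}},\qquad\sigma_v^2=2^{|\boldsymbol j|}\sum_{\boldsymbol\omega}\frac{|\Psi^{v,\boldsymbol k}_{\boldsymbol\omega}|^2}{|g_{\boldsymbol\omega}|^2}.$$

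Both sums are finite, and $\sigma_v$ does not depend on $\boldsymbol k$. The noise in $\widehat u_{v,\boldsymbol k}$ is the Wiener integral of a real trigonometric polynomial, so Parseval's identity gives

$$\widehat u_{v,\boldsymbol k}\sim\mathcal N(u_{v,\boldsymbol k},\varepsilon^2\sigma_v^2).$$

### 3.1. Non-linear and projection estimators

The estimators are those of [13]. In the regular-smooth case, a level is *retained* if $2\langle\boldsymbol j,\boldsymbol a\rangle\le\lfloor-2\log_2t\rfloor$ and *discarded* otherwise. For a constant $\delta>0$, let $T_v=\delta t\sigma_v$ and

$$\widehat f_R=\sum_{v,\boldsymbol k}\widetilde u_{v,\boldsymbol k}h_{v,\boldsymbol k},\qquad\widetilde u_{v,\boldsymbol k}=\widehat u_{v,\boldsymbol k}\mathbb 1_{\{v\text{ retained},\ |\widehat u_{v,\boldsymbol k}|\ge T_v\}}.$$

In the super-smooth case, fix $0<\zeta<1$ and let

$$\widehat f_S=\sum_{\boldsymbol k}\widehat u_{(\boldsymbol0,\boldsymbol J),\boldsymbol k}\,h_{(\boldsymbol0,\boldsymbol J),\boldsymbol k},\qquad J_\ell=\Big\lfloor\beta_\ell^{-1}\log_2\frac{(1-\zeta)L}{m\theta_\ell}\Big\rfloor_+.\tag{4}$$

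Equation (8) of [13] specifies $J_\ell$ with the symbol $\asymp$. It is read here as rounding down, which supplies the inequalities used in the proof there.

### 3.2. Threshold boundaries for the regular-smooth case

On the spectrum of a level, $1+|\omega_\ell|\asymp2^{j_\ell}$. Hence (2) gives $\sigma_v\asymp2^{\langle\boldsymbol j,\boldsymbol a\rangle}$ when $\boldsymbol\theta=\boldsymbol0$. With $w_v=t2^{\langle\boldsymbol j,\boldsymbol a\rangle}$, it follows that

$$T_v\asymp w_v,\qquad w_v\le1\ \text{ if $v$ is retained},\qquad w_v>2^{-1/2}\ \text{ if $v$ is discarded}.\tag{5}$$

## 4. Convergence results of the hyperbolic wavelet estimators

Assume throughout that

$$m\ge1,\qquad1\le p,\pi<\infty,\qquad0<r\le\infty,\qquad\boldsymbol s>(1/\pi-1/p)_+.\tag{6}$$

The last condition is weaker than the condition $\boldsymbol s\ge1/\pi$ of [13]. Define

$$\rho_*=p\min_\ell\min\left\{\frac{s_\ell}{s_\ell+a_\ell},\ \frac{s_\ell-1/\pi+1/p}{(s_\ell-1/\pi)_++a_\ell}\right\},\qquad\alpha_*=p\min_\ell\frac{s_\ell-(1/\pi-1/p)_+}{\beta_\ell}.\tag{7}$$

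Then $0<\rho_*<p$ and $\alpha_*>0$.

**Theorem 1.** *Assume (1), (2) and (6), and let $\|f\|_{\mathcal B^{\boldsymbol s}_{\pi,r}}\le M$. The following bounds hold for all $\varepsilon\in(0,e^{-1})$, with $C$ depending on $f$ only through $M$.*

*(i) If $\boldsymbol\theta=\boldsymbol0$, $1\le p\le2$ and $\delta>0$, then*

$$\mathbb E\|\widehat f_R-f\|_p^p\le CL^m\big(t^{\rho_*}+\varepsilon^{\delta^2/2}\big).\tag{8}$$

*If also $r\le p-\rho_*$ and $\delta^2>2\rho_*$, the right side can be replaced by $Ct^{\rho_*}$.*

*(ii) If $\boldsymbol\theta>\boldsymbol0$ and $1\le p<\infty$, then*

$$\mathbb E\|\widehat f_S-f\|_p^p\le CL^{-\alpha_*}.\tag{9}$$

**Theorem 2.** *Assume (1), (2) and (6). In each of the cases $\boldsymbol\theta=\boldsymbol0$ and $\boldsymbol\theta>\boldsymbol0$, there is a fixed $f\in\mathcal B^{\boldsymbol s}_{\pi,r}$, depending on at most one variable, such that as $\varepsilon\to0$,*

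$$\mathbb E\|\widehat f_R-f\|_p^p\ge\varepsilon^{\min(\rho_*,\delta^2/2)+o(1)},\qquad\text{respectively}\qquad\mathbb E\|\widehat f_S-f\|_p^p\ge L^{-\alpha_*-o(1)}.$$

To compare these results with [13], write $\gamma=(\sum_\ell s_\ell^{-1})^{-1}$ and $\bar a=m(\sum_\ell a_\ell^{-1})^{-1}$. Theorem 1 of [13] assumes $\boldsymbol s\ge1/\pi$. In the regular-smooth case it also assumes $1\le p\le2$ and

$$0<r\le\min\left\{\frac{p\gamma}{\gamma+\bar a},\ \frac{2p\bar a-1}{2(\gamma-1/\pi+\bar a)}\right\},\tag{10}$$

and it asserts that

$$\mathbb E\|\widehat f_R-f\|_p^p=O\big(\varepsilon^{\rho_W}L^{m+\rho_W/2}\big),\tag{11}$$

where

$$\rho_W=\begin{cases}\dfrac{p\gamma}{\gamma+\bar a},&\text{if }\boldsymbol s\ge m\boldsymbol a(p/\pi-1)\quad\text{(dense)},\\[3mm]\dfrac{p(\gamma-1/\pi-1/p)}{\gamma-1/\pi+\bar a},&\text{if }\boldsymbol s\le m\boldsymbol a(p/\pi-1)\quad\text{(sparse)}.\end{cases}$$

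The term $-1/p$ appears to be a misprint for $+1/p$, and everything below holds with either sign. In the super-smooth case the assertion is

$$\mathbb E\|\widehat f_S-f\|_p^p=O\big((\log L)^mL^{-\alpha_W}\big),\qquad\alpha_W=\frac{mp\,\{\gamma-(1/\pi-1/p)_+\}}{\beta_1+\dots+\beta_m}.\tag{12}$$

**Corollary 1.** *Assume the hypotheses of [13] just listed, and let $\varepsilon\to0$.*

*(a) The bound (11) holds for every $f\in\mathcal B^{\boldsymbol s}_{\pi,r}$ if and only if $\rho_W\le\min(\rho_*,\delta^2/2)$.*

*(b) The bound (12) holds for every $f\in\mathcal B^{\boldsymbol s}_{\pi,r}$ if and only if $\alpha_W\le\alpha_*$.*

*(c) In particular, (11) holds if $\nu_1=\dots=\nu_m$ and $\delta^2\ge2p$, and (12) holds if $\beta_1=\dots=\beta_m$.*

**Remark 1.** The conditions in (a) and (b) can fail, whatever the value of $\delta$. Each row below has $m=p=2$ and satisfies the hypotheses of [13] for small $r$.

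| Case | $\pi$ | $\boldsymbol s$ | Kernel | Exponent in [13] | $\rho_*$ or $\alpha_*$ |
|---|---|---|---|---|---|
| dense | $2$ | $(1,1)$ | $\boldsymbol\nu=(2,0)$ | $3/4$ | $4/7$ |
| dense | $2$ | $(1,1)$ | $\boldsymbol\nu=(7,1)$ | $1/3$ | $4/17$ |
| sparse | $1$ | $(6,6)$ | $\boldsymbol\nu=(65/2,5/2)$ | $2/5$ ($2/3$ with $+1/p$) | $11/38$ |
| super-smooth | $2$ | $(1,3)$ | $\boldsymbol\beta=(3,1)$ | $3/4$ | $2/3$ |

As an independent check, the first row agrees with the minimax lower bound of order $\varepsilon^{4/7}$ in [3, Theorem 1], stated there for $r\ge1$.

One source of the discrepancy is Lemma 3 of [13]. It asserts that $\boldsymbol x\ge\boldsymbol y\ge\boldsymbol0$ implies $m\boldsymbol x/\sum_\ell y_\ell^{-1}>\boldsymbol y/\sum_\ell x_\ell^{-1}$. For $\boldsymbol x=(10,10)$ and $\boldsymbol y=(10,1)$, the first components of the two sides are $200/11$ and $50$.

**Remark 2.** The proof in [13] takes $\delta>4\sqrt p$, and then the second term in (8) is negligible. Theorem 1 does not need (10). It allows some directions to be dense and others sparse, a case left open in Section 5 of [13]. Remark 2 of [13] conjectures that the factor $L^m$ is not optimal, and Theorem 1(i) removes it when $r\le p-\rho_*$ and $\delta^2>2\rho_*$.

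**Remark 3.** For $2<p<\infty$, the bound (8) holds with $L^{mp}$ in place of $L^m$. The modification is given at the end of Section 6.1.

**Remark 4.** Classical anisotropic smoothness is associated with the weight $2^{\max_\ell j_\ell s_\ell}$ rather than $2^{\langle\boldsymbol j,\boldsymbol s\rangle}$; see [12] for the precise relationship. Using that weight in Definition 1 enlarges the space, so the counterexamples persist. The enlarged space lies in $\mathcal B^{\boldsymbol a/H}_{\pi,\infty}$ with $H=\sum_\ell a_\ell/s_\ell$, because $\langle\boldsymbol j,\boldsymbol a\rangle\le H\max_\ell j_\ell s_\ell$. For $p\le\min(2,\pi)$, Theorem 1(i) therefore gives (8) on it with exponent $p/(1+H)$. This is the form of exponent familiar from density deconvolution [5].

## 5. Conclusions

Over the spaces of Definition 1, and for a large enough threshold constant, both estimators have the rate exponent of their worst coordinate. This determines exactly when the bounds of [13] hold. The lower bounds proved here concern these two estimators. No claim is made about minimax optimality or about optimality of the logarithmic factors in (8).

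## 6. Proofs

For $q>0$ put

$$\kappa_\ell(q)=qs_\ell-(q/\pi-1)_+=\min\{qs_\ell,\ q(s_\ell-1/\pi)+1\}.$$

Assumption (6) gives $\boldsymbol\kappa(p)>0$. By Lemmas 1(a) and 2, the wavelet series of $f$, grouped by levels, converges absolutely in $\mathscr L^p$. Its sum is $f$, since each Fourier exponential is a finite combination of basis functions.

### 6.1. Proof of Theorem 1: regular-smooth case

Let $R_v=\mathbb EN_p(\widetilde u_v-u_v)$. Lemma 1(b) gives

$$\mathbb E\|\widehat f_R-f\|_p^p\le C\sum_vR_v.$$

Fix $0\le\eta<\rho_*$ and put $\rho=\rho_*-\eta\in(0,p)$. The constants below do not depend on $\eta$.

On a retained level, apply Lemma 3 with $x=\delta\sqrt L$, followed by $\min(|u|,T)^p\le T^\rho|u|^{p-\rho}$. On a discarded level, $R_v=N_p(u_v)$. In view of (5),

$$R_v\le\begin{cases}Cw_v^\rho N_{p-\rho}(u_v)+C\varepsilon^{\delta^2/2},&v\text{ retained},\\ Cw_v^\rho N_p(u_v),&v\text{ discarded}.\end{cases}$$

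For both $q=p-\rho$ and $q=p$,

$$\kappa_\ell(q)-\rho a_\ell\ge\min\Big\{ps_\ell-\rho(s_\ell+a_\ell),\ \ p(s_\ell-\tfrac1\pi)+1-\rho\big((s_\ell-\tfrac1\pi)_++a_\ell\big)\Big\}\ge\frac\eta2.$$

The last inequality holds because both entries are non-negative at $\rho=\rho_*$, by (7), and have slope at most $-1/2$ in $\rho$. Lemma 2 now gives $w_v^\rho N_q(u_v)\le t^\rho M_v^q2^{-\eta|\boldsymbol j|/2}$. Since $M_v\le M$,

$$R_v\le Ct^{\rho_*-\eta}M_v^{p-\rho}\,2^{-\eta|\boldsymbol j|/2}+C\varepsilon^{\delta^2/2}\mathbb 1_{\{v\text{ retained}\}}.\tag{13}$$

A retained level has $\boldsymbol j\le3L$, so the second terms sum to at most $CL^m\varepsilon^{\delta^2/2}$. For the first terms take $\eta=\rho_*/L$. Then $t^{-\eta}\le\varepsilon^{-\eta}=e^{\rho_*}$ and

$$\sum_v2^{-\eta|\boldsymbol j|/2}\le2^m(1-2^{-\eta/2})^{-m}\le CL^m.$$

This proves (8).

If $r\le p-\rho_*$ and $\delta^2>2\rho_*$, take $\eta=0$ instead. Then $\sum_vM_v^{p-\rho_*}\le M^{p-\rho_*}$ and $L^m\varepsilon^{\delta^2/2}\le Ct^{\rho_*}$, which proves the second assertion. $\square$

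The derivation of (13) is valid for every $p\ge1$. Minkowski's inequality and Lemma 1(a) give $(\mathbb E\|\widehat f_R-f\|_p^p)^{1/p}\le A\sum_vR_v^{1/p}$. With $\eta=\rho_*/L$, the same summation bounds this by $CL^m(t^{\rho_*}+\varepsilon^{\delta^2/2})^{1/p}$, which proves Remark 3.

### 6.2. Proof of Theorem 1: super-smooth case

By (4), $2^{J_\ell}\asymp L^{1/\beta_\ell}$. On the spectrum of $\psi_{(\boldsymbol0,\boldsymbol J),\boldsymbol k}$ one has $|\omega_\ell|<2^{J_\ell}$, and in particular $\omega_\ell=0$ if $J_\ell=0$. Hence $\sum_\ell\theta_\ell|\omega_\ell|^{\beta_\ell}\le(1-\zeta)L$ there, and (2) gives $\varepsilon\sigma_{(\boldsymbol0,\boldsymbol J)}\le C\varepsilon^\zeta2^{\langle\boldsymbol J,\boldsymbol a\rangle}$. By Lemma 1(a),

$$\mathbb E\|\widehat f_S-\mathbb E\widehat f_S\|_p^p\le C\varepsilon^{p\zeta}2^{p\langle\boldsymbol J,\boldsymbol a\rangle}\le CL^{-\alpha_*},$$

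since $2^{\langle\boldsymbol J,\boldsymbol a\rangle}$ grows only like a power of $L$.

The mean $\mathbb E\widehat f_S$ is the projection of $f$ onto the scaling functions at resolution $\boldsymbol J$. Every level that it omits has $j_\ell\ge J_\ell$ for some $\ell$. The triangle inequality and Lemmas 1(a) and 2 give

$$\|f-\mathbb E\widehat f_S\|_p\le C\sum_\ell\sum_{\boldsymbol j:\,j_\ell\ge J_\ell}2^{-\langle\boldsymbol j,\boldsymbol\kappa(p)\rangle/p}\le C\sum_\ell2^{-J_\ell\kappa_\ell(p)/p}\le CL^{-\alpha_*/p},$$

because $\alpha_*=\min_\ell\kappa_\ell(p)/\beta_\ell$. The two estimates prove (9). $\square$

### 6.3. Proof of Theorem 2

The test functions are the usual dense and sparse ones, placed along one axis. Fix $\ell$ and let $v_n=(\boldsymbol e_\ell,n\boldsymbol e_\ell)$ for $n\ge0$, where $\boldsymbol e_\ell$ is the $\ell$th unit vector. Define two functions of $x_\ell$ by their non-zero coefficients, and attach numbers $b,d>0$ to each.

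| | Non-zero coefficients | $b$ | $d$ |
|---|---|---|---|
| $f_1$ | $u_{v_n,\boldsymbol k}=2^{-ns_\ell-\sqrt n}$ for all $\boldsymbol k$ | $ps_\ell$ | $s_\ell+a_\ell$ |
| $f_2$ | $u_{v_n,\boldsymbol0}=2^{-n(s_\ell-1/\pi)-\sqrt n}$ | $p(s_\ell-1/\pi)+1$ | $(s_\ell-1/\pi)_++a_\ell$ |

For both, $M_{v_n}=2^{-\sqrt n}$ and $N_p(u_{v_n})=2^{-nb-p\sqrt n}$. Both series therefore converge in $\mathscr L^p$, and their sums lie in $\mathcal B^{\boldsymbol s}_{\pi,r}$ for every $r>0$. Over these $2m$ functions, the minimum of $b/d$ is $\rho_*$ and the minimum of $b/\beta_\ell$ is $\alpha_*$.

*Regular-smooth case.* Let $n$ be the least integer with $t2^{nd}\ge K$, where $K>1$ is a large constant. For $f_2$ with $s_\ell<1/\pi$, this gives $w_{v_n}>1$, so $v_n$ is discarded. In all other cases (5) gives

$$|u_{v_n,\boldsymbol k}|/T_{v_n}\le C/(t2^{nd})\le C/K\le1/2.$$

Either way, each $\widetilde u_{v_n,\boldsymbol k}$ vanishes with probability at least $P(|Z|<\delta/2)$. By Lemma 1(c), and since $2^{-nd}\asymp t$,

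$$\mathbb E\|\widehat f_R-f\|_p^p\ge cR_{v_n}\ge cN_p(u_{v_n})=\varepsilon^{b/d+o(1)}.$$

Next take $f=0$, and let $n$ be the largest integer for which $v_n$ is retained. Then $T_{v_n}\ge c$ by (5), so

$$\mathbb E\|\widehat f_R\|_p^p\ge cR_{v_n}\ge cP(|Z|\ge\delta\sqrt L)=\varepsilon^{\delta^2/2+o(1)}.$$

One of these $2m+1$ functions gives the required bound.

*Super-smooth case.* Take $n=J_\ell$. The coefficients of $\widehat f_S$ at level $v_n$ vanish, so Lemma 1(c) gives

$$\|\widehat f_S-f\|_p^p\ge cN_p(u_{v_n})=L^{-b/\beta_\ell-o(1)}.$$

Choose the function that minimises $b/\beta_\ell$. $\square$

### 6.4. Proof of Corollary 1

The bound in (11) is $O(L^mt^{\rho_W})$, and $\varepsilon<t<1$. So Theorem 1 gives sufficiency in (a) and (b), and Theorem 2 gives necessity.

For (c), note that $\gamma\le s_\ell$ for every $\ell$. This gives $\alpha_W\le\alpha_*$ when the $\beta_\ell$ are equal. Now let every $a_\ell$ equal $a$, and put $q=p-\rho_W$.

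- In the dense case, $\gamma\ge a(p/\pi-1)$. Thus $q=pa/(\gamma+a)\in(0,\pi]$ and $\rho_Wa=q\gamma$.
- In the sparse case, $\gamma\le a(p/\pi-1)$, and (10) forces $D=\gamma-1/\pi+a>0$. It suffices to treat the larger exponent, which has $+1/p$. Then $q=(pa-1)/D\ge\pi$ and $\rho_Wa=q\gamma-(q/\pi-1)$.

In both cases $\rho_Wa\le\kappa_\ell(p-\rho_W)$ for every $\ell$. As $\boldsymbol s\ge1/\pi$, these inequalities rearrange to $\rho_W\le\rho_*$. Finally, $\rho_*<p\le\delta^2/2$. $\square$

### 6.5. Auxiliary results

**Lemma 1.** *Let $1\le p<\infty$.*

*(a) For every pair $v$ and vector $z$, $\ \|\sum_{\boldsymbol k}z_{\boldsymbol k}h_{v,\boldsymbol k}\|_p^p\le A^pN_p(z)$.*

*(b) If $p\le2$, then $\|\sum_{v,\boldsymbol k}z_{v,\boldsymbol k}h_{v,\boldsymbol k}\|_p^p\le A^{2-p}\sum_vN_p(z_v)$ whenever the right side is finite.*

*(c) For every $v$ and $F\in\mathscr L^p$, $\ N_p(u_v(F))\le A^p\|F\|_p^p$.*

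*Proof.* Hölder's inequality and (3) give

$$\Big|\sum_{\boldsymbol k}z_{\boldsymbol k}h_{v,\boldsymbol k}\Big|^p\le A^{p-1}\sum_{\boldsymbol k}|z_{\boldsymbol k}|^p|h_{v,\boldsymbol k}|,\qquad|u_{v,\boldsymbol k}(F)|^p\le A^{p-1}2^{|\boldsymbol j|}\int|F|^p|h_{v,\boldsymbol k}|.$$

Integrating the first inequality proves (a). Averaging the second over $\boldsymbol k$ proves (c).

For (b), let $\mu$ give mass $2^{-|\boldsymbol j|}$ to the index $(v,\boldsymbol k)$. The linear map $z\mapsto\sum z_{v,\boldsymbol k}h_{v,\boldsymbol k}$ on complex sequences has norm at most $A$ from $\ell^1(\mu)$ to $\mathscr L^1$, by (3). It has norm $1$ from $\ell^2(\mu)$ to $\mathscr L^2$, by orthonormality. By the Riesz–Thorin theorem [4, Theorem 1.1.1], a linear map with these two bounds has norm at most $A^{2/p-1}$ from $\ell^p(\mu)$ to $\mathscr L^p$ for $1\le p\le2$. $\square$

**Lemma 2.** *For every level $v$ and $q>0$, $\ N_q(u_v)\le M_v^q2^{-\langle\boldsymbol j,\boldsymbol\kappa(q)\rangle}$.*

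*Proof.* If $q\le\pi$, Hölder's inequality gives $N_q\le N_\pi^{q/\pi}$. If $q>\pi$, the inequality $\|\cdot\|_{\ell^q}\le\|\cdot\|_{\ell^\pi}$ gives $N_q\le2^{|\boldsymbol j|(q/\pi-1)}N_\pi^{q/\pi}$. Now substitute $N_\pi(u_v)^{1/\pi}=M_v2^{-\langle\boldsymbol j,\boldsymbol s\rangle}$. $\square$

**Lemma 3.** *Let $p\ge1$, $u\in\mathbb R$, $T>0$, $x\ge\delta>0$ and $X=u+TZ/x$. Then, with $C$ depending only on $p$ and $\delta$,*

$$\mathbb E\big|X\mathbb 1_{\{|X|\ge T\}}-u\big|^p\le C\big\{\min(|u|,T)^p+T^pe^{-x^2/2}\big\}.$$

*Proof.* By scaling, take $T=1$. The error is $|Z|/x$ if $|X|\ge1$, and it is $|u|\le1+|Z|/x$ otherwise. So the risk is at most $C_0=\mathbb E(1+|Z|/\delta)^p$, which settles the case $|u|\ge1/2$.

Let $|u|<1/2$ and $y=x(1-|u|)\in[x/2,x]$. The event $|X|\ge1$ forces $|Z|\ge y$. Since $e^{-(y+z)^2/2}\le e^{-y^2/2}e^{-z^2/2}$ for $z\ge0$, the risk is at most

$$|u|^p+x^{-p}\,\mathbb E|Z|^p\mathbb 1_{\{|Z|\ge y\}}\le|u|^p+x^{-p}e^{-y^2/2}\,\mathbb E(y+|Z|)^p\le|u|^p+C_0e^{-y^2/2}.$$

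If $|u|\le x^{-2}$, then $y^2\ge x^2-2$ and $e^{-y^2/2}\le e\cdot e^{-x^2/2}$. Otherwise $e^{-y^2/2}\le e^{-x^2/8}\le Cx^{-2p}\le C|u|^p$. $\square$
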